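# Polylogarithmic Evaluation Complexity for Convex Constrained Equations Built from Banded Monotone Elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free projection methods for monotone equations are often tested on banded systems, yet their theory makes no use of the band. We consider mappings that are sums of $m$ Lipschitz monotone elements. Each element acts on a window of at most $w$ variables, the windows are arranged along a line, and each window carries a known convex constraint. A *round* evaluates every element once, at separately chosen points; arithmetic is not counted. If a solution exists within a known distance, a deterministic method finds a feasible point with relative residual $\varepsilon$ in $(\log 2m)^{O(w^2)}\log^2(m/\varepsilon)$ rounds. It needs no symmetry, differentiability, strong monotonicity or error bound. For unconstrained, strongly monotone sums with consecutive windows and condition number $\kappa$, the bound becomes $(\log\kappa)^{O(w^2)}\log(1/\varepsilon)$ in every dimension. The main tool is a covering theorem for increasing sequences of low-rank matrices. A lower bound shows that, for the constrained problem, the dependence on $w$ cannot be polynomial. Finally, the method is applied to diagonally dominant systems and to nonexpansive recurrences.

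## 1. Introduction

Consider the problem

$$F(x)=0,\qquad x\in\mathscr C,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is monotone and $\mathscr C$ is closed and convex. The hyperplane projection technique [2, 3] has led to many derivative-free methods for (1), including the conjugate gradient projection method of Liu, Jian, and Jiang [1] and recent variants such as [4]. All eight test systems of [1] are diagonal, bidiagonal or tridiagonal, and the iteration counts reported there hardly change as $n$ grows from $10^4$ to $10^5$. This suggests a question: does a band make a monotone system cheap to solve, however large and ill-conditioned it is?

We study this question in the partially separable model [7]. Let the *windows* $S_1,\dots,S_m$ cover $\{1,\dots,n\}$. Suppose that $|S_t|\le w$ and that, for each variable $j$, the indices $t$ with $j\in S_t$ are consecutive. Let $A_tx=x_{S_t}$, and let

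$$F(x)=\sum_{t=1}^mA_t^TM_t(A_tx),\qquad \mathscr C=\{x: A_tx\in\mathscr C_t,\ 1\le t\le m\}.\tag{2}$$

The *elements* $M_t$ are unknown monotone mappings, and the $\mathscr C_t$ are known closed convex sets. Banded, periodic and bordered patterns have this form. So does a constraint such as $\sum_jx_j\le n$, once the partial sums are added as variables.

A *round* evaluates each $M_t$ at one point of our choice, so it costs as much as one evaluation of $F$. We count rounds only. Throughout, $\|\cdot\|$ is the Euclidean norm and logarithms have base 2.

The known guarantees are of two kinds. First-order methods, including the nearly optimal anchored ones [5], have bounds polynomial in $1/\varepsilon$ or in a condition number. Cutting plane methods have bounds logarithmic in $1/\varepsilon$ but at least linear in $n$ [6]. Sparsity makes Jacobians cheap to estimate [8], but this gives no global bound.

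The closest work is that of Dong et al. [9], refined in [10]. They minimize a sum of convex elements with a nearly linear total number of element evaluations, which are made one after another. The interior point alternatives discussed in [9] take about $\sqrt m$ steps. For unstructured convex functions, even polynomially many parallel queries leave polynomially many rounds [11]. To our knowledge, no bound polylogarithmic in both $m$ and $1/\varepsilon$ was known for (2), even for gradient elements.

This paper contributes the following results.

(i) If the elements are Lipschitz and a solution lies within a known distance, then (1)–(2) can be solved to relative residual $\varepsilon$ in $(\log 2m)^{O(w^2)}\log^2(m/\varepsilon)$ rounds (Theorem 1).

(ii) For consecutive windows and no constraints, the dependence on the dimension disappears. Under strong monotonicity, the condition number enters only polylogarithmically (Theorem 2).

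(iii) For the constrained problem, no bound polynomial in $w$, $\log m$ and $\log(1/\varepsilon)$ is possible, even with randomization (Theorem 3).

(iv) For diagonally dominant banded systems with known coupling bounds, ordinary evaluations of $F$ suffice. In fixed dimension, $m$ steps of a nonexpansive recurrence can be computed in polylogarithmically many rounds (Section 5).

Our cuts are the affine minorants of the Fitzpatrick function [12]. As in [9], a separate outer model is kept for each element. The new ingredient is Lemma 4, which combines a dyadic stopping-time argument with Gaussian elimination. It shows that polylogarithmically many regions per window suffice for all remaining candidate solutions at once.

Section 2 describes the algorithm, and Section 3 analyzes it. Section 4 gives the lower bound, Section 5 the applications, and Section 6 the conclusions.

## 2. A New Cutting Plane Algorithm

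The algorithm is given a Lipschitz constant $L$ of the elements and a point $x^0$ with $\|x^*-x^0\|_\infty\le R$ for some solution $x^*$. We take $m\ge2$, adding a zero element if necessary. After translation and scaling, $x^0=0$ and $L=R=1$. Then $F$ is $m$-Lipschitz and $|F_j(0)|\le m\sqrt w$.

One round determines all $M_t(0)$. Subtract $M_t(0)$ from $M_t$, and add $F_j(0)$ to coordinate $j$ of the first element that contains $j$. This leaves $F$ unchanged and gives

$$\|M_t(z)\|\le B:=4mw\qquad\text{for }\|z\|_\infty\le3.\tag{3}$$

For a target accuracy $0<\varepsilon\le1$, put

$$\eta=\frac{\varepsilon^2}{8m},\qquad \tau=\frac{\eta}{B^3},\qquad \gamma=\frac{\tau\eta}2 .$$

### 2.1. Cuts for a Single Element

For $v=(z,y,r)\in\mathbb R^{S_t}\times\mathbb R^{S_t}\times\mathbb R$, let $q(v)=\langle z,y\rangle-r$. Evaluating $M_t$ at a point $p$ yields the cut

$$\ell_p(v):=\langle z,M_t(p)\rangle+\langle p,y\rangle-\langle p,M_t(p)\rangle-r\le0 .\tag{4}$$

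By monotonicity, every *graph point* $(z,M_t(z),\langle z,M_t(z)\rangle)$ satisfies (4). Moreover $\ell_z(v)=q(v)$, so one evaluation cuts off any given point with $q(v)>0$.

Let $\mathcal L_t$ be the set of points in

$$\mathcal B_t=\{(z,y,r):\|z\|_\infty\le2,\ \|y\|\le B,\ |r|\le B^2\}$$

that satisfy all cuts obtained so far. It contains every graph point with $\|z\|_\infty\le2$.

Put $\mathcal X_t=\{z\in\mathscr C_t:\|z\|_\infty\le1\}$ and $\mathcal X=\{x:A_tx\in\mathcal X_t\text{ for all }t\}$. For $y=(y_1,\dots,y_m)$, put $g(y)=\sum_tA_t^Ty_t$. The output will minimize over $\mathcal X$ the known convex function

$$\Gamma(\xi)=\max\Big\{\langle g(y),\xi\rangle-\sum_tr_t:\ (A_tx',y_t,r_t)\in\mathcal L_t\text{ for all }t\Big\},\tag{5}$$

where the maximum is over $x',y,r$.

### 2.2. Witnesses and Paths

Let $\nu_0=\nu_m=0$, and for $0<t<m$ let $\nu_t\in\mathbb R^n$ be supported on $S_t\cap S_{t+1}$. Define

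$$\psi_t(y,\nu)=\min_{z\in\mathcal X_t}\langle y_t+A_t(\nu_t-\nu_{t-1}),z\rangle .$$

Telescoping gives

$$\sum_t\psi_t(y,\nu)\le\min_{\xi\in\mathcal X}\langle g(y),\xi\rangle.\tag{6}$$

By the minimax theorem, the maximum of the left side over $\|\nu_t\|\le\Pi$ equals

$$\min_{z_t\in\mathcal X_t}\Big\{\sum_t\langle y_t,z_t\rangle+\Pi\sum_{t<m}\|(z_t-z_{t+1})_{S_t\cap S_{t+1}}\|\Big\}.$$

As $\Pi\to\infty$, this increases to the right side of (6). By Dini's theorem, the convergence is uniform for $\|y_t\|\le B$. Fix $\Pi$ so that the difference is at most $\tau\eta$. The size of $\Pi$ will not affect the number of rounds.

A *witness* is a tuple $(x,\bar x,y,r,\nu)$ such that

$$\begin{gathered}x\in\mathcal X,\qquad (A_t\bar x,y_t,r_t)\in\mathcal L_t,\qquad\|\nu_t\|\le\Pi,\qquad \|\bar x-x\|_\infty\le3\tau,\\ \|g(y)\|_\infty\le\tau mB,\qquad\sum_t(\psi_t(y,\nu)-r_t)\ge\tau\eta .\end{gathered}\tag{7}$$

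The aim is to cut away all witnesses.

Conditions (7) can be written as a chain. Introduce running sums $g_1=y_1$ and $g_t=y_t+A_tA_{t-1}^Tg_{t-1}$. Then $g(y)_j$ is coordinate $j$ of $g_t$ for the last window containing $j$. Replace the last inequality in (7) by

$$\rho_0=0,\qquad\rho_t\le\rho_{t-1}+\psi_t(y,\nu)-r_t,\qquad\rho_m\ge\tau\eta.$$

Padding with zeros, define the *states*

$$\sigma_0=0,\qquad \sigma_t=(A_tx,A_t\bar x,y_t,r_t,\nu_t,g_t,\rho_t)\in\mathbb R^d,\qquad d=5w+2 .$$

All conditions are now closed and convex, and each involves only two consecutive states. This includes the agreement of overlapping windows.

A sequence of states satisfying the conditions is called a *path*. The paths form a compact convex set, which is empty exactly when there is no witness. We identify a path with its *links* $u_t=(1,\sigma_{t-1},\sigma_t)\in\mathbb R^D$, where $D=2d+1$.

Let $P_t$ be the set of $t$-th links of all paths. Any sequence of links $u_t\in P_t$ with matching states is again a path. Let $K_t$ be the cone generated by $P_t$. Write $a\preceq b$ if $b-a\in K_t$, and put $[0,b]=\{a:0\preceq a\preceq b\}$.

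For a vector in $\mathbb R^D$, let $\lambda$ be its first coordinate, and let $(z,y,r)$ be its coordinates in the positions of $(A_t\bar x,y_t,r_t)$. Define the quadratic form $Q_t=\langle z,y\rangle-\lambda r$, which equals $q$ on links. For $c\in P_t$, put

$$\chi_t(c)=\max_{[0,c]}Q_t\ \ge\max\{0,Q_t(c)\},\qquad s_t(c)=4\chi_t(c)-Q_t(c)\ge0.\tag{8}$$

### 2.3. Algorithm

The remaining parameters are

$$h=8\lceil\log m\rceil,\quad N=h^{4(d+1)},\quad\Theta=20Dh^{16(d+1)},\quad\delta=\frac1{8\Theta^2},\quad\theta=\frac{\gamma}{20m\Theta^2}.$$

**Algorithm 1.**

*Step 0.* Normalize as in (3), and set $\mathcal L_t=\mathcal B_t$.

*Step 1.* If there is no path, return a minimizer $\hat x$ of $\Gamma$ over $\mathcal X$. Otherwise form $P_t$, $K_t$, and the lists $\mathcal Z_t$ of Lemma 5.

*Step 2.* For each $t$ and $\zeta\in\mathcal Z_t$, consider the links $c\in P_t$ with $\zeta\preceq\Theta c$. If there are any, choose one whose value $s_t(c)$ is within $\theta$ of the infimum.

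*Step 3.* For each chosen $c$, cover $[0,2c]\cap\{Q_t\ge0\}$ by the cells of Lemma 3, with $s=s_t(c)+\theta$.

*Step 4.* For each cell on which $Q_t\ge4\theta$ throughout, apply Lemma 2 to the set of its points $(z,y,r)/\lambda$. Process the $m$ elements simultaneously, update the sets $\mathcal L_t$, and go to Step 1.

One pass through Steps 1–4 is called a *phase*. Only Steps 0 and 4 evaluate elements.

## 3. Convergence and Complexity

**Assumption H.**

(H1) Problem (1) has the form (2), and each $M_t$ is monotone and $L$-Lipschitz on $\mathbb R^{S_t}$.

(H2) Problem (1) has a solution $x^*$ with $\|x^*-x^0\|_\infty\le R$.

The windows, the sets $\mathscr C_t$, and $L,R,x^0$ are known. Lemmas 1–6 use the normalization of Section 2.

**Lemma 1.** *(a) Every path satisfies $\sum_tQ_t(u_t)\ge\gamma$. (b) If there is no path, then $\hat x\in\mathscr C$ and $\|F(\hat x)\|\le\varepsilon$.*

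*Proof.* (a) By (6), (7) and $n\le mw$,

$$\sum_tQ_t(u_t)=\langle g(y),\bar x\rangle-\sum_tr_t\ge\tau\eta-3nmB\tau^2\ge\tau\eta-\tfrac12B^3\tau^2=\gamma .$$

(b) Suppose that $\Gamma(\hat x)\ge2\eta$. By the minimax theorem, some $(x',y',r')$ admissible in (5) satisfies

$$\min_{\xi\in\mathcal X}\langle g(y'),\xi\rangle-\sum_tr'_t\ge2\eta.$$

Let $(A_tx^*,y_t^*,r_t^*)$ be the graph points of the solution. Then $g(y^*)=F(x^*)=0$ and $\sum_tr^*_t=\langle F(x^*),x^*\rangle=0$. Take

$$x=x^*,\qquad(\bar x,y,r)=(1-\tau)(x^*,y^*,r^*)+\tau(x',y',r').$$

By the choice of $\Pi$, some $\nu$ makes this a witness, a contradiction.

Hence $\Gamma(\hat x)<2\eta$. Inserting graph points in (5) gives $\langle F(x'),\hat x-x'\rangle<2\eta$ whenever $\|x'\|_\infty\le2$. If $F(\hat x)\ne0$, choose $x'=\hat x-\frac{\varepsilon}{2m}F(\hat x)/\|F(\hat x)\|$. Then

$$\frac{\varepsilon}{2m}\Big(\|F(\hat x)\|-\frac\varepsilon2\Big)<2\eta,$$

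so $\|F(\hat x)\|<\varepsilon$. □

The next two lemmas show how a single element is explored.

**Lemma 2.** *Let $C\subseteq\mathcal B_t$ be convex, with $q\ge\theta$ on $C$. Then $O(w\log(B/\theta))$ evaluations of $M_t$ yield cuts that exclude every point of $C$.*

*Proof.* Let $O$ be the ball with center $(0,0,\theta/2)$ and radius $\theta/(6B)$. Both $q$ and the functions $\ell_p$ with $\|p\|_\infty\le3$ have gradients of norm at most $2B$ near $\mathcal B_t$. Hence $q>0$ on $C+O$.

Starting from $C+O$, repeatedly evaluate $M_t$ at the $z$-part of the centroid and apply (4). The centroid is cut off, so the volume shrinks by a factor of at most $1-1/e$, by Grünbaum's inequality [13].

If $v\in C$ satisfies all these cuts, then so does the ball $v+O$, because $\ell_p\le-\theta/2+\theta/3$ there. Since $C+O$ lies in a ball of radius $3B^2$, this is impossible after $O(w\log(B/\theta))$ cuts. □

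**Lemma 3.** *Let $Q$ be a quadratic form on $\mathbb R^D$, and let $S$ be a compact convex set symmetric about $c$. Suppose that $s>0$, $Q(c)\le s$, and $Q\le Q(c)+s$ on $S$. Then $S\cap\{Q\ge0\}$ is covered by at most $(6D^3/\delta)^D$ convex subsets of $S$, called cells, on each of which $Q$ varies by at most $\delta s$.*

*Proof.* By John's theorem [14], the affine hull of $S$ has coordinates $\xi$, centered at $c$, in which $S$ lies between the balls of radii $1$ and $\sqrt D$. After a rotation,

$$Q-Q(c)=\sum_jf_j(\xi_j),\qquad f_j(\xi)=b_j\xi+a_j\xi^2.$$

We have $f_j\le s$ on $[-1,1]$, and in particular $|b_j|+a_j\le s$. Hence $f_j\le Ds$ on $[-\sqrt D,\sqrt D]$.

At a point of $S$ with $Q\ge0$, we have $\sum_jf_j\ge-s$, so each $f_j$ lies in $[-D^2s,Ds]$. Divide this range into at most $3D^3/\delta$ intervals of length at most $\delta s/D$. The preimage of each under $f_j$ consists of at most two intervals. Intersect the resulting boxes with $S$. □

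By (8), Lemma 3 applies in Step 3. In Step 4, a cell with $Q_t\ge4\theta$ has $0<\lambda\le2$. Its points $(z,y,r)/\lambda$ therefore form a convex subset of $\mathcal B_t$ on which $q\ge\theta$, as Lemma 2 requires.

We now turn to the main combinatorial step. A function $E:U\times V\to\mathbb R$ has *rank at most $k$* if $E(u,v)=\langle f(u),f'(v)\rangle$ for some maps $f,f'$ into $\mathbb R^k$. Members of $U$ are called *rows*, members of $V$ are called *columns*, and a *rectangle* is a product of subsets.

**Lemma 4.** *Let $h\ge8$ be an integer and $m\le2^{h-1}$. Let $E_0,\dots,E_m:U\times V\to[-1,1]$ have rank at most $k$, and put $\Delta_t=E_t-E_{t-1}$. Suppose that every row or column $e$ carries numbers $\alpha_t(e)\ge0$ such that*

$$\sum_t\alpha_t(e)\le1,\qquad\Delta_t(u,v)\ge-\alpha_t(u)-\alpha_t(v).$$

*Then for each $t$ there is a cover $\mathcal W_t$ of $U\times V$ by at most $h^{4k}$ rectangles such that, for every pair $(u,v)$,*

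$$\sum_{t=1}^m\ \min_{W\in\mathcal W_t,\ W\ni(u,v)}\ \sup_W|\Delta_t|\ \le\ 10(h^{12k}-1).\tag{9}$$

*Proof.* We use induction on $k$. The case $k=0$ is trivial. By repeating $E_m$, we may assume that $m$ is a power of two.

Call $t\in\{1,\dots,m\}$ a *step*; its *times* are $t-1$ and $t$. The $t$-th term in (9) is the *cost* of step $t$ for the pair. Each step lies in at most $h$ dyadic intervals, and each interval of steps is a union of at most $2h$ dyadic intervals.

*Part 1: scales.* Let $a_l=(4h)^{-l}$ for $0\le l\le h$. For every row or column $e$, we construct sets of steps $T_0(e)\supseteq\dots\supseteq T_h(e)$ with two properties:

(A) $T_l(e)$ is a union of at most $n_l$ intervals, where $n_la_l\le16h$.

(B) If $t\in T_l(u)\cap T_l(v)$, then $|E_{t-1}(u,v)|\le a_l$ and $|E_t(u,v)|\le a_l$.

Let $T_0(e)$ contain all steps, with $n_0=1$. Suppose that level $l-1$ has been built, and write $a=a_l$.

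A dyadic interval $J$ is *quiet* for $e$ if $J\subseteq T_{l-1}(e)$ and $\sum_{t\in J}\alpha_t(e)\le a/4$. Let $W(J)$ be the rectangle of all rows and columns for which $J$ is quiet. It grows as $J$ shrinks. At the times of $J$, the entries in $W(J)$ have modulus at most $4ha$, and none of them decreases by more than $a/2$ between two such times.

Let $t^-$ be the last time of $J$ at which some entry in $W(J)$ is below $-a$. Let $t^+$ be the first time at which some entry is above $a$. If no such time exists, put $t^-=-\infty$ or $t^+=+\infty$, respectively. The *cold part* of $J$ is the interval of steps $t\in J$ with $t^-<t-1$ and $t<t^+$.

Define $T_l(e)$ as the union of the cold parts of the maximal quiet dyadic intervals of $e$. If $t\in T_l(u)\cap T_l(v)$, the smaller of the two corresponding intervals is quiet for both $u$ and $v$, and $t$ lies in its cold part. This proves (B).

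To prove (A), partition $T_{l-1}(e)$ into *pieces*: the maximal quiet dyadic intervals, and the single steps with $\alpha_t(e)>a/4$. Each piece is either a maximal dyadic subinterval of $T_{l-1}(e)$ or a child of a dyadic interval of $\alpha(e)$-mass greater than $a/4$. At most $4h/a$ dyadic intervals have such a mass. The number of pieces is therefore at most

$$n_l:=2hn_{l-1}+8h/a .$$

Thus $n_la_l=\frac12n_{l-1}a_{l-1}+8h\le16h$.

*Part 2: the steps lost at level $l$.* Call a dyadic interval $I$ *pivotal* at level $l$ if $W(I)$ contains a pair $(u^*,v^*)$ with $|E_t(u^*,v^*)|\ge a/2$ at all times of $I$.

Apart from the steps $t^-+1$ and $t^+$, the non-cold steps of $J$ lie in the prefix $t\le t^-$ or in the suffix $t>t^+$. The entry defining $t^-$ is below $-a/2$ throughout the prefix. The entry defining $t^+$ is above $a/2$ throughout the suffix. Hence every dyadic subinterval of the prefix or suffix is pivotal.

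Fix a pair $(u,v)$. Intersecting their pieces partitions $T_{l-1}(u)\cap T_{l-1}(v)$ into at most $2n_l$ dyadic intervals. Within each of these, the steps outside $T_l(u)\cap T_l(v)$ are covered by four single steps and four intervals contained in prefixes or suffixes. We obtain:

(C) The set $\big(T_{l-1}(u)\cap T_{l-1}(v)\big)\setminus\big(T_l(u)\cap T_l(v)\big)$ is covered by at most $2n_l(4+8h)\le18hn_l$ sets. Each is a single step of $T_{l-1}(u)\cap T_{l-1}(v)$ or a pivotal interval $I$ with $(u,v)\in W(I)$.

*Part 3: elimination on a pivotal interval.* Fix a pivotal $I$ and one pivot $(u^*,v^*)$ for it. On $W(I)$, define

$$\tilde E_t(u,v)=E_t(u,v)-\frac{E_t(u,v^*)E_t(u^*,v)}{E_t(u^*,v^*)}.$$

This Schur complement has rank at most $k-1$ and modulus at most $36h^2a$. Denote its increments by $\tilde\Delta_t$, and put

$$\begin{aligned}\beta_t(u)&=\alpha_t(u)+8h|\Delta_t(u,v^*)|+64h^2|\Delta_t(u^*,v^*)|,\\ \beta_t(v)&=\alpha_t(v)+8h|\Delta_t(u^*,v)|.\end{aligned}$$

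The ratio of any entry to the pivot entry has modulus at most $8h$. Changing the three factors of the quotient one at a time therefore gives

$$|\tilde\Delta_t-\Delta_t|\le\beta_t(u)+\beta_t(v),\qquad\tilde\Delta_t\ge-\beta_t(u)-\beta_t(v).$$

Every entry in $W(I)$ has net change at most $8ha$ over $I$ and total decrease at most $a/2$. Its total variation is thus at most $9ha$. Consequently,

$$\sum_{t\in I}\beta_t(e)\le b:=600h^3a .$$

The induction hypothesis applies to $\tilde E/b$ on $I$ and gives $h^{4(k-1)}$ rectangles per step. Intersect each of them with the $h$ rectangles

$$\{u:\beta_t(u)\le2^{-i}b\}\times\{v:\beta_t(v)\le2^{-i}b\},\qquad0\le i<h .$$

On such an intersection, $|\Delta_t|\le|\tilde\Delta_t|+2^{1-i}b$. A given pair lies in one with $2^{-i}b\le2\beta_t(u)+2\beta_t(v)+b/m$. Its total cost on $I$ is therefore at most

$$10b(h^{12(k-1)}-1)+10b=10b\,h^{12(k-1)} .\tag{10}$$

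*Part 4: the cover.* Let $\mathcal W_t$ consist of the rectangles

$$\{u:t\in T_l(u)\}\times\{v:t\in T_l(v)\},\qquad 0\le l\le h,$$

together with the rectangles from Part 3 for all levels and all pivotal $I\ni t$. Their number is at most $h+1+h^3h^{4(k-1)}\le h^{4k}$.

By (B), a single step in (C) costs at most $2a_{l-1}\le b$. The steps of $T_h(u)\cap T_h(v)$ cost at most $2ma_h\le2$ altogether. By (A), (C) and (10), the total cost is at most

$$2+h\cdot18h\cdot16h\cdot600h^3\cdot10h^{12(k-1)}\le10(h^{12k}-1),$$

since $18\cdot16\cdot600=172800<262144\le h^6$. □

By duality, Lemma 4 becomes a statement about paths.

**Lemma 5.** *If a path exists, there are lists $\mathcal Z_t\subseteq K_t$, each of size at most $N$, with the following property. For every path $u$, there are a path $\hat u$ and members $\zeta_t\in\mathcal Z_t$ such that*

$$u_t\preceq\zeta_t\preceq\Theta\hat u_t,\qquad t=1,\dots,m .\tag{11}$$

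*Proof.* Take the paths as rows. A column is a sequence $v=(\pi_0,\dots,\pi_m)$ of linear functionals on $\mathbb R^{d+1}$ with $\pi_0=0$, $\pi_m(\lambda,\sigma)=\lambda$, and

$$v_t(\lambda,\sigma,\sigma'):=\pi_t(\lambda,\sigma')-\pi_{t-1}(\lambda,\sigma)\ge0\quad\text{on }K_t .$$

One example is $\pi_t=t\lambda/m$. The functions $E_t(u,v)=\pi_t(1,\sigma_t)$ have rank at most $d+1$ and increase from $0$ to $1$, with increments $v_t(u_t)$. Apply Lemma 4 with $\alpha=0$.

For each nonempty $W\in\mathcal W_t$, consider the $t$-th links of its rows. Choose among them a basis of their span whose determinant is at least half the supremum in modulus. This is an approximate barycentric spanner [15]: by Cramer's rule, all these links have coefficients of modulus at most $2$ in the basis.

Let $\zeta_W$ be twice the sum of the basis vectors, and let $\mathcal Z_t$ consist of these $\zeta_W$. For $(u,v)\in W$, we have

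$$u_t\preceq\zeta_W,\qquad v_t(\zeta_W)\le2D\sup_W\Delta_t .$$

Fix a path $u$, and let $Z_t=\operatorname{conv}\{\zeta\in\mathcal Z_t:u_t\preceq\zeta\}$. By (9), every column satisfies

$$\sum_t\min_{Z_t}v_t\le20Dh^{12(d+1)}=\Theta/N .\tag{12}$$

Now minimize $\lambda_m$ over $k_t=(\lambda_t,\sigma_t^-,\sigma_t^+)\in Z_t+K_t$, subject to

$$(\lambda_t,\sigma_t^+)=(\lambda_{t+1},\sigma_{t+1}^-),\qquad 1\le t<m.$$

A path in the relative interior of the set of paths has its links in the relative interiors of the cones $K_t$. A large multiple of it is therefore feasible and lies in the relative interior of $\prod_t(Z_t+K_t)$. The minimum is attained by compactness, and Lagrange multipliers $\pi_1,\dots,\pi_{m-1}$ exist [16, Theorem 28.2].

The Lagrangian equals $\sum_tv_t(k_t)$. Since its infimum is finite, $v$ is a column, and the optimal value is the left side of (12).

A minimizer thus has the form $\lambda\hat u$, with $\hat u$ a path and $0<\lambda\le\Theta/N$. Each $\lambda\hat u_t$ dominates a point of $Z_t$, which is a convex combination of at most $N$ list members. A member $\zeta_t$ of weight at least $1/N$ satisfies (11). □

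The progress of the algorithm is measured by

$$G=\sup_{\text{paths }u}\ \sum_t\chi_t(u_t).$$

By Lemma 1(a), $G\ge\gamma$ as long as a path exists.

**Lemma 6.** *If a path remains after a phase, then the new value of $G$ satisfies $G^+\le G/2+\gamma/4$.*

*Proof.* Mark the objects after the phase with $+$. The order $\preceq$ and the functions $s_t$ refer to the beginning of the phase.

Let $c$ be a link chosen in Step 2. A point of $K_t^+\cap[0,2c]$ with $Q_t\ge0$ lies in a cell that was not excluded in Step 4. That cell contains a point with $Q_t<4\theta$. Hence

$$Q_t\le\delta(s_t(c)+\theta)+4\theta\quad\text{on }K_t^+\cap[0,2c].\tag{13}$$

Let $u$ be a remaining path. It is also an old path, so Lemma 5 provides $\zeta_t$ and $\hat u$. By (11), Step 2 chose for $\zeta_t$ a link $c$ with $u_t\preceq\Theta c$ and $s_t(c)\le s_t(\hat u_t)+\theta$.

If $k$ and $u_t-k$ lie in $K_t^+\subseteq K_t$, then $k/\Theta\in K_t^+\cap[0,c]$. Therefore (13) gives

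$$\chi_t^+(u_t)\le\Theta^2\big(\delta(s_t(\hat u_t)+2\theta)+4\theta\big)\le\tfrac18s_t(\hat u_t)+5\Theta^2\theta .$$

Since $\hat u$ is a single path, Lemma 1(a) yields

$$\sum_ts_t(\hat u_t)=4\sum_t\chi_t(\hat u_t)-\sum_tQ_t(\hat u_t)\le4G .$$

Summing over $t$ and using $5m\Theta^2\theta=\gamma/4$ completes the proof. □

**Theorem 1.** *Suppose that Assumption H holds, $m\ge2$, and $0<\varepsilon\le1$. Then Algorithm 1 returns $\hat x\in\mathscr C$ with $\|F(\hat x)\|\le\varepsilon LR$ after at most*

$$(\log2m)^{Cw^2}\log^2(m/\varepsilon)$$

*rounds, where $C$ is an absolute constant.*

*Proof.* Initially $G\le2mB^2$. By Lemma 6, after $i$ phases either no path remains or

$$\gamma\le G\le2^{1-i}mB^2+\gamma/2.$$

So the algorithm stops after $O(\log(mw/\varepsilon))$ phases. By Lemma 1(b), its output has the required accuracy.

By Lemmas 2, 3 and 5, one phase takes at most

$$N\,(48D^3\Theta^2)^D\cdot O(w\log(B/\theta))$$

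rounds. Here $D=O(w)$, both $N$ and $\Theta$ are $h^{O(w)}$, and $\log(B/\theta)=O(\log(m/\varepsilon)+w\log h)$. The bound follows because $h=O(\log m)$. □

For consecutive windows and no constraints, an overlapping domain decomposition removes the dependence on $m$.

**Theorem 2.** *Suppose that (H1) holds with $\mathscr C=\mathbb R^n$, $m=n$, and $S_t=\{t,\dots,\min(t+w-1,n)\}$. Let $0<\varepsilon\le1/2$.*

*(a) Let $F$ be $\mu$-strongly monotone with known $\mu>0$, and put $\kappa=4w(1+L/\mu)$. Then $(\log\kappa)^{O(w^2)}\log(1/\varepsilon)$ rounds suffice to find $x$ with $\|x-x^*\|\le\varepsilon\|x^0-x^*\|$.*

*(b) Let $F$ have a zero within a known Euclidean distance $R$ of $x^0$. Then $(\log(2w/\varepsilon))^{O(w^2)}$ rounds suffice to find $x$ with $\|F(x)\|\le\varepsilon LR$.*

*Proof.* (a) The mapping $F$ is $wL$-Lipschitz. Write $e=x-x^*$. Let $I$ and $\Sigma$ be disjoint index sets such that $F_I$ depends only on $x_I$ and $x_\Sigma$. Comparing $x$ with the point obtained by replacing $x_I$ by $x_I^*$ gives

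$$\|e_I\|\le(wL/\mu)\|e_\Sigma\|+\|F_I(x)\|/\mu .\tag{14}$$

Put $k=\lceil64\kappa^6\rceil$ and $\vartheta=1/(12\kappa^2)$. Divide the variables into consecutive groups of size $w$. For $0\le i\le k$, let $\Sigma^i$ be the union of the groups whose number is congruent to $\pm i$ modulo $2k$.

A *sweep* on $\Sigma\in\{\Sigma^0,\Sigma^k\}$ keeps $x_\Sigma$ fixed and reduces the residual of each maximal interval $I$ of the other variables by the factor $\vartheta$. Each such subsystem has the form (2) with $O(kw)$ elements, and has a solution within distance $\|F_I(x)\|/\mu$. No element meets two subsystems, so they can be solved simultaneously. By Theorem 1, a sweep takes $(\log\kappa)^{O(w^2)}$ rounds.

Sweep on $\Sigma^0$ and then on $\Sigma^k$, obtaining errors $e'$ and $e''$. By (14),

$$\|e'\|\le\kappa\|e\|+\vartheta\kappa\|e\|\le2\kappa\|e\|.$$

Some $i<k$ satisfies $\|e'_{\Sigma^i}\|\le\|e'\|/\sqrt k$. Apply (14) with $\Sigma=\Sigma^i$ and $I=\Sigma^{i+1}\cup\dots\cup\Sigma^k$. This gives

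$$\|e'_{\Sigma^k}\|\le(2\kappa^2/\sqrt k+\vartheta\kappa)\|e\|.$$

A final application of (14) yields

$$\|e''\|\le\kappa\|e'_{\Sigma^k}\|+\vartheta\kappa\|e'\|\le(2\kappa^3/\sqrt k+3\vartheta\kappa^2)\|e\|\le\tfrac12\|e\| .$$

Repeat the two sweeps $\lceil\log(1/\varepsilon)\rceil$ times.

(b) Take $\mu=\varepsilon L/2$. The zero $x_\mu$ of $F(x)+\mu(x-x^0)$ satisfies $\|x_\mu-x^0\|\le R$, so $\|F(x_\mu)\|\le\varepsilon LR/2$. Apply (a) to this regularized mapping with accuracy $\varepsilon/(2w)$. □

## 4. A Lower Bound

The exponent in Theorem 1 grows with the width. We show that some superpolynomial dependence is necessary, by encoding the classical pointer chasing problem [17].

**Theorem 3.** *For every integer $k\ge1$, there are windows and polyhedral constraints with $w=O(k^5)$ and $\log m=O(k\log2k)$, and a distribution of elements satisfying Assumption H with $L=R=1$ and $x^0=0$, for which the following holds. Any randomized algorithm using fewer than $2^k$ rounds returns $x\in\mathscr C$ with $\|F(x)\|\le4^{-k-2}$ with probability at most $1/20$.*

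*In particular, no bound polynomial in $w$, $\log m$ and $\log(1/\varepsilon)$ holds under Assumption H.*

*Proof.* Choose a prime $p\in[20k,40k]$. Let $\mathcal A$ be the set of polynomials over $\mathbb F_p$ of degree at most $p/5$. Then $|\mathcal A|\ge p^{4k}$, and distinct members agree on at most a fifth of $\mathbb F_p$.

For $a\in\mathcal A$, let $e(a)$ be the $p\times p$ matrix with entries $\mathbf 1[a(j)=i]$. Define the linear functionals

$$|X|=\frac1p\sum_{j,i}X_{ji},\qquad d_a(X)=\frac1p\sum_j\sum_{i\ne a(j)}X_{ji}.$$

Each $d_a$ has norm at most one, and $d_a(e(a'))$ is the normalized Hamming distance.

Let $\mathcal K$ be the cone generated by the pairs $(e(a),e(b))$. On $\mathcal K$, for $a\ne a'$,

$$d_a(X)+d_{a'}(X)\ge\tfrac45|X|,\qquad 0\le d_b(Y)\le|Y|=|X| .\tag{15}$$

Let $T=2^k$, and let $\xi_1,\dots,\xi_T:\mathcal A\to\mathcal A$ be independent uniformly random tables. For an interval $I$, write $\xi_I$ for their composition in order. Fix $a_0\in\mathcal A$, and put $a_t=\xi_t(a_{t-1})$.

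*The instance.* We build a tree. Each node has a dyadic interval $I$ and a pair of matrix variables $(X,Y)$. The root has $I=\{1,\dots,T\}$ and the constraint $X=e(a_0)$.

A node with $|I|>1$ also has variables $(X^{ji},U^{ji},Y^{ji})$ for $j,i\in\mathbb F_p$. Its variables are constrained to the cone generated by

$$\Big(e(a),\ e(b),\ \big(\mathbf 1[a(j)=i]\,(e(a),e(c),e(b))\big)_{j,i}\Big),\qquad a,b,c\in\mathcal A .\tag{16}$$

For each $(j,i)$, the node has two children. One has the first half of $I$, and its pair is constrained to equal $(X^{ji},U^{ji})$. The other has the second half, and its pair is constrained to equal $(U^{ji},Y^{ji})$.

A leaf with $I=\{t\}$ carries the element $\mathrm{Id}-\operatorname{Proj}_{\mathcal K_t}$ on its pair, where

$$\mathcal K_t=\{(X,Y)\in\mathcal K:\ d_{\xi_t(a)}(Y)\le3d_a(X)\text{ for all }a\}.$$

The window of a leaf consists of its own variables and those of its ancestors. Its element is extended by zero.

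In depth-first order, this system has the form (2), with $m=(2p^2)^k$ and $w=O(kp^4)$. The elements are monotone and $1$-Lipschitz, and the constraints do not depend on the tables. By (15), $(e(a),e(\xi_t(a)))\in\mathcal K_t$. Hence there is a solution with entries in $\{0,1\}$, in which each pair is zero or of the form $(e(a),e(\xi_I(a)))$.

*An approximate solution determines $a_T$.* Let $x\in\mathscr C$ and $\|F(x)\|\le\varepsilon$. We claim that a node with $|I|=2^l$ satisfies

$$d_{\xi_I(a)}(Y)\le3d_a(X)+4^{l+1}\varepsilon\qquad\text{for all }a .\tag{17}$$

This holds at a leaf, since its pair is within $\varepsilon$ of $\mathcal K_t$. At another node, the inequalities for two children combine to give

$$d_{\xi_I(a)}(Y^{ji})\le9d_a(X^{ji})+4^{l+1}\varepsilon.$$

Take $i=a(j)$ and average over $j$. The following two inequalities hold on each generator (16), and hence on the cone:

$$d_{\xi_I(a)}(Y)-\frac1p\sum_jd_{\xi_I(a)}(Y^{j,a(j)})\le d_a(X),\qquad\frac1p\sum_jd_a(X^{j,a(j)})\le\frac15d_a(X).$$

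Since $1+9/5\le3$, (17) follows. At the root, $\varepsilon=4^{-k-2}$ gives $d_{a_T}(Y)\le1/4$ with $|Y|=1$. By the Hamming distance bound in (15), this determines $a_T$.

*An evaluation reads at most one table entry.* By (15), at a nonzero point of $\mathcal K$, at most one $a$ has $3d_a(X)\le|X|$. Only the constraint for this $a$ can be active or violated.

To project onto $\mathcal K_t$, first project onto $\mathcal K$. If the result is zero or there is no such $a$, we are done. Otherwise read $\xi_t(a)$. If its constraint is violated, project the original point onto the intersection of $\mathcal K$ with that one halfspace. The constraint is then active, so all the other constraints hold. A round is thus simulated by at most $m$ simultaneous table lookups.

*Counting.* Fix the algorithm's random seed. Let $\mathcal E_t$ be the event that $\xi_t(a_{t-1})$ is read during the first $t-1$ rounds. The event $\mathcal E_1$ is empty.

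Condition on $a_0,\dots,a_{t-1}$ and on the first $t-1$ rounds, and suppose that $\mathcal E_t$ fails. Then $a_t$ is uniform, while the lookup positions of the first $t$ rounds are fixed. So $\mathcal E_{t+1}$ has conditional probability at most $tm/|\mathcal A|$.

Likewise, if $\mathcal E_T$ fails, the output after $T-1$ rounds identifies $a_T$ with probability at most $1/|\mathcal A|$. The success probability is therefore at most

$$T^2m/|\mathcal A|\le(8p^2)^k/p^{4k}\le1/20. \qquad\square$$

## 5. Applications

### 5.1. Ordinary Evaluations of Diagonally Dominant Systems

For some systems, the elements can be recovered from $F=(f_1,\dots,f_n)$ itself. Suppose that $f_j$ is $L$-Lipschitz and depends only on the $x_i$ with $|i-j|\le b$. Suppose also that we know numbers $l_{ji}\in[0,L]$, vanishing unless $0<|i-j|\le b$, with two properties:

- $f_j$ is $l_{ji}$-Lipschitz in $x_i$ for $i\ne j$.
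- $f_j(x)-\frac12\sum_i(l_{ji}+l_{ij})x_j$ is nondecreasing in $x_j$.

**Corollary 1.** *Under these conditions, let the known constraints act on the windows $S_j=\{i:|i-j|\le b\}$, and suppose that (H2) holds. Then, for $0<\varepsilon\le1$ and $n\ge2$, a point $x\in\mathscr C$ with $\|F(x)\|\le\varepsilon LR$ can be found with $(\log2n)^{O((b+1)^2)}\log^2(n/\varepsilon)$ evaluations of $F$.*

*Proof.* Define

$$M_j(z)_j=f_j(z)-\tfrac12\Big(\sum_il_{ij}\Big)z_j,\qquad M_j(z)_i=\tfrac12l_{ji}z_i\quad(i\ne j).$$

These elements sum to $F$ and are $(b+2)L$-Lipschitz. With $\Delta=z-z'$,

$$\langle M_j(z)-M_j(z'),\Delta\rangle\ge\tfrac12\sum_il_{ji}(|\Delta_j|-|\Delta_i|)^2\ge0 .$$

Windows whose indices agree modulo $2b+1$ are disjoint. As in [8], $2b+1$ evaluations of $F$ therefore simulate one round. Apply Theorem 1. □

### 5.2. Nonexpansive Recurrences

Parallel-in-time methods compute a trajectory $x_t^*=\phi_t(x_{t-1}^*)$ by evaluating all the maps $\phi_t$ simultaneously [18]. Recent guarantees for Newton-type versions depend on the smoothness and the Lyapunov exponent of the dynamics [19]. In fixed dimension, nonexpansiveness alone is enough to bound the number of rounds.

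**Corollary 2.** *Let $\phi_1,\dots,\phi_m:\mathbb R^k\to\mathbb R^k$ be nonexpansive, with $m\ge2$. Let $x_0^*=x_0$ be given, and put $R=\sum_t\|\phi_t(x_0)-x_0\|$. For $0<\varepsilon\le1$, all $x_t^*$ can be computed to within $\varepsilon R$ in $(\log2m)^{O(k^2)}\log^2(m/\varepsilon)$ rounds, each evaluating every $\phi_t$ once.*

*Proof.* One round determines $R$, and induction gives $\|x_t^*-x_0\|\le R$. Put

$$M_1(x_1)=\tfrac12x_1-\phi_1(x_0),\qquad M_t(x_{t-1},x_t)=\big(\tfrac12x_{t-1},\ \tfrac12x_t-\phi_t(x_{t-1})\big)\quad(t\ge2),$$

and add $\frac12x_m$ to the last component of $M_m$. These elements are monotone and $2$-Lipschitz. Their sum has the blocks $F_t(x)=x_t-\phi_t(x_{t-1})$. Since

$$\max_t\|x_t-x_t^*\|\le\sum_t\|F_t(x)\|\le\sqrt m\,\|F(x)\|,$$

it suffices to apply Theorem 1 with accuracy $\varepsilon/(2\sqrt m)$. □

## 6. Conclusions

For banded sums of Lipschitz monotone elements of fixed width, with known convex constraints on the windows, the number of evaluation rounds is polylogarithmic in both the size of the system and the inverse accuracy. Ill-conditioning and long chains of dependence are thus not an obstacle to gathering the needed information. The width is such an obstacle, as Theorem 3 shows.

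Three limitations remain. First, the results count evaluations only: the constants are large, and we have not bounded the arithmetic needed for Steps 1–3. Second, apart from Corollary 1, the elements must be available separately; an arbitrary banded monotone mapping given only through its total value is not covered. Third, the exact dependence on $w$ between Theorems 1 and 3 is open.

## References

[1] P. Liu, J. Jian, and X. Jiang, "A new conjugate gradient projection method for convex constrained nonlinear equations," *Complexity*, vol. 2020, Article ID 8323865, 2020.

[2] M. V. Solodov and B. F. Svaiter, "A globally convergent inexact Newton method for systems of monotone equations," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pp. 355–369, 1998.

[3] C. Wang, Y. Wang, and C. Xu, "A projection method for a system of nonlinear monotone equations with convex constraints," *Mathematical Methods of Operations Research*, vol. 66, pp. 33–46, 2007.

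[4] K. Hamiss, M. Alshahrani, and M. N. Syed, "Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity," arXiv:2605.15570, 2026.

[5] J. Diakonikolas, "Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities," arXiv:2002.08872, 2020.

[6] A. Nemirovski, S. Onn, and U. G. Rothblum, "Accuracy certificates for computational problems with convex structure," *Mathematics of Operations Research*, vol. 35, pp. 52–78, 2010.

[7] A. Griewank and Ph. L. Toint, "Partitioned variable metric updates for large structured optimization problems," *Numerische Mathematik*, vol. 39, pp. 119–137, 1982.

[8] A. R. Curtis, M. J. D. Powell, and J. K. Reid, "On the estimation of sparse Jacobian matrices," *IMA Journal of Applied Mathematics*, vol. 13, pp. 117–119, 1974.

[9] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," arXiv:2208.03811, 2022.

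[10] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," arXiv:2403.19146, 2024.

[11] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," arXiv:1906.10655, 2019.

[12] S. Fitzpatrick, "Representing monotone operators by convex functions," *Proceedings of the Centre for Mathematical Analysis, Australian National University*, vol. 20, pp. 59–65, 1988.

[13] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific Journal of Mathematics*, vol. 10, pp. 1257–1261, 1960.

[14] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, pp. 187–204, 1948.

[15] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *Journal of Computer and System Sciences*, vol. 74, pp. 97–114, 2008.

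[16] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[17] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM Journal on Computing*, vol. 22, pp. 211–219, 1993.

[18] J.-L. Lions, Y. Maday, and G. Turinici, "Résolution d'EDP par un schéma en temps « pararéel »," *Comptes Rendus de l'Académie des Sciences, Série I*, vol. 332, pp. 661–668, 2001.

[19] X. Gonzalez, L. Kozachkov, D. M. Zoltowski, K. L. Clarkson, and S. W. Linderman, "Predictability enables parallelization of nonlinear state space models," *Advances in Neural Information Processing Systems*, 2025.
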